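# Square-root acceleration of the greedy deterministic single and multiple row-action methods by Polyak momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zuo and Wang proved that greedy deterministic row-action methods with Polyak momentum converge linearly on consistent linear systems. Their theorem guarantees $O(1/\rho)$ iterations per digit of accuracy, where $\rho=\sigma_r^2(A)/\|A\|_F^2\le 1/r$ and $r$ is the rank of $A$. This is no better than the guarantee without momentum. We keep their recursion and give a deterministic rule for its two parameters. With this rule the single-row method needs $O(\sqrt{r/\rho})$ iterations per digit, for every matrix and almost every pair of initial vectors. The method uses no sampling and no restarts, and the rate contains no logarithmic factor. A block version needs $O(\sqrt r\,\sigma_1(A)/\sigma_r(A))$ iterations per digit. We also prove an explicit iteration bound that holds after one small random perturbation of any initial guess.

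## 1. Introduction

Consider a consistent linear system
$$
Ax=b,\qquad A\in\mathbb K^{m\times n},\quad b\in\mathbb K^m,\quad \mathbb K=\mathbb R\text{ or }\mathbb C, \tag{1.1}
$$
where $A$ has rank $r$ and no zero row. Each step of the Kaczmarz method [2] corrects the iterate along one row of $A$. The maximal weighted residual Kaczmarz (MWRK) method [3, 4] takes the row whose hyperplane is farthest away. The fast deterministic block Kaczmarz (FDBK) method [6] combines all rows that pass the greedy test of Bai and Wu [5]. Both multiply the squared error by at most $1-\rho$ per step, where
$$
\rho=\sigma_r^2(A)/\|A\|_F^2 .
$$

Polyak momentum [7] adds a multiple of the previous displacement to each step. Loizou and Richtárik [8] analyzed it for randomized row-action methods. Wu, Zuo and Wang [1] added it to MWRK and FDBK and proved linear convergence for momentum parameters of size $O(\rho)$. Their worst-case factor is never below $1-\rho$, and they left the best choice of parameters open.

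Su, Han, Zeng and Xie [9, Theorem 3.2] sharpened the constants for greedy single-row selection. They observed that their bound is still worse than the momentum-free one, and described a better rate as a challenge. Their inertial method [10, Theorem 2.4] improves the factor in terms of the least coherence between two rows. Adaptive momentum rules have been proposed for randomized [11] and deterministic block [12] iterations. To our knowledge, none of these analyses changes the worst-case order $1/\rho$ under greedy row selection.

More is known under random sampling. Heavy-ball momentum accelerates mini-batch methods [13, 14], but the gain proved in [14] is proportional to the batch size and disappears for a single row. Nesterov-type Kaczmarz schemes need $O(\sqrt{m/\rho})$ steps per digit [15], and leverage score sampling replaces $m$ under the root by the dimension, up to logarithms [16]. The accelerated greedy coordinate methods of [17] need either a second, random index or an additional hypothesis.

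In this work we show that Polyak momentum accelerates the greedy deterministic iteration. We change only the two scalars in the single-row method of [1]. For real data and almost every initial pair we obtain
$$
\limsup_{k\to\infty}\|x^{(k)}-x_*\|^{2/k}\le\exp\Big(-2\sqrt{\frac{\rho}{3r}}\Big). \tag{1.2}
$$
The exponent exceeds $\rho$ by the factor $2/\sqrt{3r\rho}$. This factor is always larger than one and is unbounded as the conditioning worsens. Theorem 4.1 also covers complex data and greedy blocks, and Theorem 4.2 gives a bound for finitely many steps.

The proof treats the iteration as a billiard in a shrinking level set of the residual, and it borrows several ideas. Billiards in convex bodies are used for sampling in [18]. Our collision rule is that of van Beijeren's deterministic thermostat [19]; see also [20]. Bounding the growth of phase volume is the idea behind positivity of entropy production [21], and Lemma 4.3 has the form of an integral fluctuation relation [22]. Counting collisions with a position-velocity product is the classical virial argument; a related count for the bouncy particle sampler appears in [23]. Our contribution is a parameter rule that gives the row-action recursion this structure, and the resulting convergence theory.

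Section 2 recalls the methods of [1]. Section 3 presents the new methods, and Section 4 proves their convergence. Section 5 gives two examples, and Section 6 concludes.

*Notation.* We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $x_*=A^\dagger b$. The rows of $A$ indexed by $U$ form $A_{U,:}$, and $\sigma_1(A)$, $\sigma_r(A)$ are the extreme nonzero singular values. We regard $V=\mathcal R(A^*)$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^*y$. Its dimension is $d=r$ for real data and $d=2r$ for complex data. Gradients, determinants and Lebesgue measure refer to this real structure.

## 2. The greedy deterministic row-action methods with momentum

Let $\psi_i(x)=|b_i-A_{i,:}x|^2/\|A_{i,:}\|^2$. Given an index set $U_k$, let $\eta_k$ be the residual $b-Ax^{(k)}$ with its entries outside $U_k$ set to zero. All methods in this paper have the form
$$
x^{(k+1)}=x^{(k)}+\alpha_k\frac{\|\eta_k\|^2}{\|A^*\eta_k\|^2}A^*\eta_k+\beta_k\big(x^{(k)}-x^{(k-1)}\big). \tag{2.1}
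$$
The denominator is nonzero when $\eta_k\ne0$, because $\langle A^*\eta_k,x_*-x^{(k)}\rangle=\|\eta_k\|^2$.

The methods of [1] use constants $\alpha_k=\alpha$ and $\beta_k=\beta$. The mMWRK method takes $U_k=\{i_k\}$, where $i_k$ maximizes $\psi_i(x^{(k)})$. The mFDBK method takes
$$
U_k=\Big\{i:\ \psi_i(x^{(k)})\ge\frac12\max_j\psi_j(x^{(k)})+\frac{\|b-Ax^{(k)}\|^2}{2\|A\|_F^2}\Big\}. \tag{2.2}
$$

**Theorem 2.1** ([1, Section 4]). *Let $0<\alpha<2$, $\beta\ge0$ and $x^{(0)}=x^{(1)}\in V$. Both methods satisfy*
$$
\|x^{(k+1)}-x_*\|^2\le a_1\|x^{(k)}-x_*\|^2+a_2\|x^{(k-1)}-x_*\|^2,
$$
*where $a_1=1+3\beta+2\beta^2-\alpha(2-\alpha+\beta)\rho$ and $a_2=2\beta^2+(1+\alpha)\beta$. If $a_1+a_2<1$, the squared error converges linearly with factor $\big(a_1+\sqrt{a_1^2+4a_2}\big)/2$.*

We have replaced the step-dependent quantities of [1] by their lower bound $\rho$. We have also written $2\beta^2$ in $a_1$, which is what the proof there gives, in place of the printed $\beta^2$. The factor is at least $a_1+a_2\ge1-\rho$. This theorem is quoted only for comparison.

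## 3. The proposed methods

We call the new methods tMWRK and tFDBK, where the prefix stands for "thermostatted". Both use the function
$$
W(u)=\sqrt{-2\ln\big(1-\exp(-u^2/2)\big)},\qquad u\ne0 .
$$
Thus $w=W(u)$ is the positive solution of
$$
\exp(-u^2/2)+\exp(-w^2/2)=1. \tag{3.1}
$$

### 3.1. The tMWRK method

Let $\Psi(x)=\max_i\psi_i(x)$, and choose $U_k=\{i_k\}$ exactly as in mMWRK, breaking ties by the smallest index.

**Algorithm 1.** The input is $A$, $b$, a number $\gamma>0$, and $x^{(0)},x^{(1)}\in V$. Set $t_0=1/2$ and $y^{(1)}=x^{(1)}-x^{(0)}$. For $k=1,2,\dots$, do the following.

1. Select $U_k$, form $\eta_k$, and compute
$$
\tau_k=\Psi(x^{(k)})^{1/2},\qquad \nu_k=\frac{A^*\eta_k}{\|A^*\eta_k\|},\qquad h_k=\frac{\|\eta_k\|^2}{\tau_k\|A^*\eta_k\|}.
$$
2. Compute
$$
u_k=\frac1\gamma\Big(h_k-\frac{4\langle\nu_k,y^{(k)}\rangle}{\tau_k}\Big),\qquad w_k=W(u_k),\qquad \widehat y^{(k)}=y^{(k)}+\frac{\gamma\tau_k}{4}(u_k+w_k)\nu_k .
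$$
3. Find the largest $t_k\in[0,1]$ such that
$$
\Psi\big(x^{(k)}+t_k\widehat y^{(k)}\big)\le\sqrt{1-t_k}\;\Psi(x^{(k)}). \tag{3.2}
$$
4. Set $x^{(k+1)}=x^{(k)}+t_k\widehat y^{(k)}$ and $y^{(k+1)}=(1-t_k)\widehat y^{(k)}$.

The algorithm stops with the solution if $\tau_k=0$. It *breaks down* if $u_k=0$ or $t_k=0$. We shall see that these events occur only for a null set of initial pairs.

Since $y^{(k)}=\frac{1-t_{k-1}}{t_{k-1}}(x^{(k)}-x^{(k-1)})$, Algorithm 1 is exactly the recursion (2.1) with
$$
\alpha_k=\frac{\gamma t_k(u_k+w_k)}{4h_k},\qquad \beta_k=\frac{t_k(1-t_{k-1})}{t_{k-1}}. \tag{3.3}
$$
For tMWRK we have $h_k=1$. We do not require $\alpha_k<2$ or $\beta_k<1$.

**Remark 3.1.** In Step 3 the iterate moves along a line inside a shrinking level set of $\Psi$ until it meets the boundary. The greedy row at that point is normal to the boundary. Step 2 replaces the scaled incoming normal speed $u_k$ by the outgoing speed $w_k$. A mirror reflection, $w_k=u_k$, would allow long runs of nearly tangential collisions. Under (3.1), a slow arrival is followed by a fast departure.

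We now count the cost, assuming as in the operation counts of [1] that $AA^*$ is stored. The vectors $b-Ax^{(k)}$ and $Ay^{(k)}$ are updated with one column of $AA^*$. For each row, (3.2) defines an interval containing $0$, and its right endpoint solves an equation of degree at most four in $\sqrt{1-t}$. The smallest endpoint is $t_k$. A step therefore costs $O(m+n)$ operations, as for mMWRK, if radicals, $\exp$ and $\ln$ count as single operations.

### 3.2. The tFDBK method

For a parameter $c\ge0$, define
$$
\Psi(x)=\max_{\emptyset\ne U\subseteq[m]}\frac{\|b_U-A_{U,:}x\|^2}{\|A_{U,:}\|_F^2+c}. \tag{3.4}
$$
For $c=0$ each quotient is a weighted mean of the $\psi_i(x)$, so we recover the function of Section 3.1. For $c>0$, the tFDBK method is Algorithm 1 with (3.4) and
$$
U_k=\{i:\ \psi_i(x^{(k)})\ge\Psi(x^{(k)})\}. \tag{3.5}
$$
This is a greedy threshold set like (2.2), but with a different threshold.

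For $v\ge0$, clearing denominators in (3.4) shows that
$$
\Psi(x)\le v\iff\sum_{i=1}^m\|A_{i,:}\|^2\big(\psi_i(x)-v\big)_+\le cv. \tag{3.6}
$$
The set (3.5) is nonempty because $\Psi\le\max_i\psi_i$. For $v=\Psi(x^{(k)})$, it maximizes $\sum_{i\in U}\|A_{i,:}\|^2(\psi_i(x^{(k)})-v)$, and the maximum is $cv$. Hence in both methods $U_k$ attains the maximum in (3.4). This is the only property of $U_k$ that the analysis uses.

The value $\Psi(x)$ is found by sorting the $\psi_i(x)$. In the line search, each term of (3.6) vanishes on an interval of values of $t$, possibly empty. There are therefore at most $2m$ breakpoints, and between them (3.2) is a polynomial inequality of degree at most four in $\sqrt{1-t}$. A step costs $O((m+n)|U_k|+m\log m)$ operations.

## 4. Convergence analyses

We analyze both methods together. Fix $c\ge0$ and any constants $0<\mu\le L\le1$ such that
$$
\mu\|e\|^2\le\Psi(x_*+e)\le L\|e\|^2\qquad(e\in V). \tag{4.1}
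$$
One valid choice is
$$
\mu=\frac{\sigma_r^2(A)}{\|A\|_F^2+c},\qquad L=\frac{\sigma_1^2(A)}{\sigma_1^2(A)+c}. \tag{4.2}
$$
The lower bound follows by taking $U=[m]$. The upper bound follows from $\sigma_1(A_{U,:})\le\|A_{U,:}\|_F$ and $\sigma_1(A_{U,:})\le\sigma_1(A)$. Put
$$
\kappa=d+\frac{3}{\gamma^2\mu},\qquad \lambda=\frac{4}{\gamma\kappa\sqrt L}. \tag{4.3}
$$

The function $N(e)=\Psi(x_*+e)^{1/2}$ is a norm on $V$, and $N^2$ is the maximum of finitely many quadratic forms. Let $V_0$ be the set of $e\ne0$ at which any two of these forms that differ on $V$ take different values. Then $V_0$ is an open cone of full measure, and $N$ is smooth on it.

The *state* of the algorithm is $\omega=(e,y)=(x^{(k)}-x_*,y^{(k)})\in V\times V$. We drop the index $k$ when discussing one step. For $e\in V_0$, define
$$
q=\frac{e}{N(e)},\qquad p=\frac{e+4y}{N(e)},\qquad \chi=\langle\nabla N(e),p\rangle=1+\frac{4\langle\nabla N(e),y\rangle}{N(e)}.
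$$
The last equality is Euler's identity $\langle\nabla N(e),q\rangle=1$.

Differentiating the maximal quadratic form gives $\nabla N(e)=-\tau A^*\eta/\|\eta\|^2=-\nu/h$. In particular, $\nu$ and $h$ are smooth functions of $e\in V_0$. Since $N$ is $\sqrt L$-Lipschitz, we obtain
$$
h\ge L^{-1/2},\qquad\langle\nu,q\rangle=-h,\qquad\langle\nu,p\rangle=-\gamma u,\qquad\chi=\gamma u/h. \tag{4.4}
$$

Let $\Omega_\pm=\{(e,y)\in V_0\times V:\ \pm\chi>0\}$. These are open cones whose union has full measure. On them define the energy and the weight
$$
E=\tfrac12\|p+2q\|^2-\tfrac32\|q\|^2,\qquad G=|\chi|\,N(e)^{-2d}\exp(-E/\gamma^2). \tag{4.5}
$$

The next three lemmas compare volumes weighted by $G$. Step 2 expands this volume by at least a fixed factor. Steps 3 and 4 contract it by at most a fixed power of the residual reduction. The total volume is finite once dilations are factored out, so the residual must decrease.

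**Lemma 4.1.** *Let $K(e,y)=(e,\widehat y)$ be the map in Step 2. It is a diffeomorphism from each of $\Omega_+$ and $\Omega_-$ onto $\Omega_-$. For $\omega\in\Omega_+$,*
$$
G(K\omega)\,|\det DK(\omega)|\ge\exp(\kappa\lambda)\,G(\omega).
$$

*Proof.* By (3.1), the even function $W$ is a smooth decreasing involution of $(0,\infty)$, and
$$
|W'(u)|=\frac uw\exp\Big(\frac{w^2-u^2}{2}\Big)\qquad(u>0). \tag{4.6}
$$
We claim that $u+w\ge2$ for $u>0$. By symmetry, it suffices to treat $u<1$. In that case
$$
\ln(u^2/2)\le2(u-1)-\ln2\le2(u-1)-u^2/2=-(2-u)^2/2 .
$$
Hence $\exp(-w^2/2)=1-\exp(-u^2/2)\le u^2/2\le\exp(-(2-u)^2/2)$, which gives $w\ge2-u$.

The map $K$ fixes $e$ and the component of $y$ orthogonal to $\nu$. For fixed $e$, the number $u$ is an affine coordinate for the remaining component, and $K$ sends $u$ to $-w$. This proves the first assertion. The derivative is block triangular, so $|\det DK|=|W'(u)|$.

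On $\Omega_+$, the map $K$ multiplies $|\chi|$ by $w/u$ and replaces $p$ by $p+\gamma(u+w)\nu$. By (4.4),
$$
E(K\omega)-E(\omega)=\tfrac12\gamma^2(w^2-u^2)-2\gamma h(u+w).
$$
Together with (4.6), this gives
$$
\frac{G(K\omega)\,|\det DK(\omega)|}{G(\omega)}=\exp\Big(\frac{2h(u+w)}{\gamma}\Big)\ge\exp\Big(\frac{4}{\gamma\sqrt L}\Big)=\exp(\kappa\lambda).\qquad\square
$$

**Lemma 4.2.** *Let $F(e,y)=(e',y')=(e+ty,(1-t)y)$ be the map in Steps 3 and 4. There is an open cone of full measure in $\Omega_-$ on which $0<t<1$ and $F$ is a diffeomorphism onto an open subset of $\Omega_+$. On this cone,*
$$
G(F\omega)\,|\det DF(\omega)|\ge\Big(\frac{N(e')}{N(e)}\Big)^{2\kappa}G(\omega).
$$

*Proof. The domain.* For $(e,y)\in\Omega_-$ with $e+y\ne0$, let
$$
\varphi(s)=N(e+sy)-(1-s)^{1/4}N(e),\qquad 0\le s\le1 .
$$
This function is strictly convex, with $\varphi(0)=0$, $\varphi'(0)=N(e)\chi(\omega)/4<0$ and $\varphi(1)>0$. It therefore has exactly one zero in $(0,1)$, and this zero is $t$. Moreover, $\varphi<0$ on $(0,t)$ and
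$$
N(e')=(1-t)^{1/4}N(e). \tag{4.7}
$$
If $e'\in V_0$, convexity gives
$$
0<\varphi'(t)=\frac{N(e')\chi(F\omega)}{4(1-t)},
$$
so $F\omega\in\Omega_+$. By the implicit function theorem, the states with $e+y\neq0$ and $e'\in V_0$ form an open cone on which $F$ is smooth.

To see that this cone has full measure in $\Omega_-$, fix $e\in V_0$ and a unit vector $v$, and write $y=\ell v$ with $\ell>0$. The ray $e+sv$, $s>0$, meets $V\setminus V_0$ in finitely many points. Indeed, each difference of distinct quadratic forms restricts to a polynomial in $s$ that is nonzero at $s=0$. If $e'=e+sv$ is one of these points, then (4.7) with $t=s/\ell$ determines $\ell$. At most one further value of $\ell$ gives $e+y=0$. Thus only finitely many $\ell$ are excluded, and Fubini's theorem in polar coordinates applies.

*Injectivity.* With $s=-t/(1-t)<0$, we have $(e,y)=(e'+sy',(1-s)y')$. By (4.7), $s$ is a zero of
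$$
s\mapsto N(e'+sy')-(1-s)^{1/4}N(e').
$$
This function is strictly convex on $(-\infty,1]$ and also vanishes at $0$. Hence $(e',y')$ determines $s$, and so determines $(e,y)$.

*The Jacobian.* The linear map $X(e,y)=(4y,-4y)$ generates the flow
$$
\Phi_s(e,y)=\big(e+(1-\exp(-4s))y,\ \exp(-4s)y\big),\qquad\det\Phi_s=\exp(-4ds).
$$
Put $\zeta=-\frac14\ln(1-t)$. Then $F\omega=\Phi_{\zeta(\omega)}\omega$, and (4.7) becomes
$$
\ln N(e')+\zeta=\ln N(e). \tag{4.8}
$$
Let $\xi$ be the derivative of $\zeta$ at $\omega$ in the direction $X\omega$. Since $DF=\Phi_\zeta\big(I+(X\omega)(\nabla\zeta)^T\big)$, we have
$$
\det DF=\exp(-4d\zeta)(1+\xi),\qquad DF\,(X\omega)=(1+\xi)X(F\omega).
$$
The derivative of $\ln N(e)$ in the direction $X\omega$ is $\chi(\omega)-1$. Differentiating (4.8) in this direction gives
$$
(\chi(F\omega)-1)(1+\xi)+\xi=\chi(\omega)-1 .
$$
Therefore $1+\xi=\chi(\omega)/\chi(F\omega)$, and
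$$
|\det DF(\omega)|=\exp(-4d\zeta)\frac{|\chi(\omega)|}{\chi(F\omega)}\ne0. \tag{4.9}
$$
Being injective, $F$ is a diffeomorphism onto its open image.

*The energy.* For $0\le s\le\zeta$, write $(e_s,y_s)=\Phi_s(e,y)$ and set
$$
q_s=\exp(s)\,e_s/N(e),\qquad p_s=\exp(s)(e_s+4y_s)/N(e).
$$
By (4.8), at $s=0$ and $s=\zeta$ these are the vectors $q,p$ of $\omega$ and of $F\omega$. They satisfy $\dot q_s=p_s$ and $\dot p_s=3q_s-2p_s$. Consequently,
$$
\frac{d}{ds}\Big(\tfrac12\|p_s+2q_s\|^2-\tfrac32\|q_s\|^2\Big)=\langle p_s+2q_s,3q_s\rangle-3\langle q_s,p_s\rangle=6\|q_s\|^2 .
$$
Since $\varphi\le0$ on $[0,t]$, we have $N(q_s)\le1$, and hence $\|q_s\|^2\le1/\mu$. It follows that $E(F\omega)-E(\omega)\le6\zeta/\mu$. Combining this with (4.8) and (4.9) yields
$$
\frac{G(F\omega)\,|\det DF(\omega)|}{G(\omega)}\ge\exp\Big(2d\zeta-4d\zeta-\frac{6\zeta}{\gamma^2\mu}\Big)=\exp(-2\kappa\zeta).
$$
By (4.8), this is the assertion. $\square$

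One iteration is the map $T=F\circ K$. Preimages of null sets under diffeomorphisms are null. Thus every power $T^k$ is defined on an open cone of full measure in $\Omega_+$ and maps it diffeomorphically into $\Omega_+$. It also commutes with multiplication by positive scalars. Below, images under $T^k$ are taken on this domain, and $\Psi_k(\omega)$ denotes $\Psi(x^{(k)})$ when the state at step $1$ is $\omega$.

**Lemma 4.3.** *Let $a>0$, $D=\{(e,y)\in\Omega_+:\ a\le N(e)<2a\}$ and $M=\int_DG\,d\omega$. Then*
$$
M\le\frac{d\gamma\ln2}{\sqrt{2\pi}}\Big(\frac{\pi\gamma}{2\sqrt{d\mu}}\Big)^d\exp(\kappa/2), \tag{4.10}
$$
*and for every $k\ge1$,*
$$
\int_D\Big(\exp(\lambda k)\frac{\Psi_{k+1}}{\Psi_1}\Big)^{\kappa}G\,d\omega\le M. \tag{4.11}
$$

*Proof.* For fixed $e$, substitute $z=p+2q$, so that $dy=(N(e)/4)^d\,dz$. We have
$$
\chi=\langle\nabla N(e),z\rangle-2,\qquad\|\nabla N(e)\|\le1,\qquad\|q\|^2\le1/\mu .
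$$
Bounding $\chi_+$ by $\langle\nabla N(e),z\rangle_+$ and evaluating the Gaussian integral gives
$$
\int_{\chi>0}G\,dy\le(4N(e))^{-d}\,\frac{\gamma}{\sqrt{2\pi}}\,(2\pi\gamma^2)^{d/2}\exp\Big(\frac{3}{2\gamma^2\mu}\Big).
$$
By homogeneity, the integral of $N^{-d}$ over $\{a\le N<2a\}$ equals $d\ln2\cdot\operatorname{vol}\{N\le1\}$. Finally,
$$
\operatorname{vol}\{N\le1\}\le\int_V\exp\Big(\frac d2\big(1-\mu\|v\|^2\big)\Big)dv=\exp(d/2)\Big(\frac{2\pi}{d\mu}\Big)^{d/2}.
$$
These three facts prove (4.10).

By Lemmas 4.1 and 4.2 and the chain rule, the integrand in (4.11) is at most $G(T^k\omega)|\det DT^k(\omega)|$. Since $T^k$ is injective, the integral is at most $\int_SG\,d\omega$, where $S=T^k(D)$.

The function $G$ is homogeneous of degree $-2d$, so the measure $G\,d\omega$ is invariant under dilations. The sets $2^jD$, $j\in\mathbb Z$, partition $\Omega_+$. By injectivity, the sets $2^jS=T^k(2^jD)$ are pairwise disjoint. Therefore
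$$
\int_SG\,d\omega=\sum_{j\in\mathbb Z}\int_{S\cap2^{-j}D}G\,d\omega=\sum_{j\in\mathbb Z}\int_{2^jS\cap D}G\,d\omega\le M.\qquad\square
$$

**Theorem 4.1.** *Let the system (1.1) be consistent, let $c\ge0$ and $\gamma>0$, and let $\mu$, $L$ satisfy (4.1). For almost every $(x^{(0)},x^{(1)})\in V\times V$, Algorithm 1 never breaks down, $\alpha_k$ and $\beta_k$ are positive for $k\ge2$, and $\Psi(x^{(k)})$ decreases strictly for $k\ge1$. Moreover, with $\kappa$ and $\lambda$ as in (4.3),*
$$
\|x^{(k+1)}-x_*\|^2\le C\,k^{2/\kappa}\exp(-\lambda k)\qquad(k\ge1), \tag{4.12}
$$
*where $C<\infty$ depends on the input but not on $k$. In particular, the choice $\gamma=\gamma_*:=\sqrt{3/(d\mu)}$ gives*
$$
\limsup_{k\to\infty}\|x^{(k)}-x_*\|^{2/k}\le\exp(-\lambda_*),\qquad\lambda_*=2\sqrt{\frac{\mu}{3dL}}. \tag{4.13}
$$

*Proof.* The initial state is an invertible affine function of the initial pair, so it suffices to consider almost every state.

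Almost every state in $\Omega_+$ lies in the domain of all the maps $T^k$. Along its orbit, $u_k>0$ and $0<t_k<1$. The qualitative assertions then follow from (3.2) and (3.3).

Multiply (4.11) by $k^{-2}$ and sum over $k$. Since $G>0$ on $D$, we obtain
$$
\sum_{k\ge1}k^{-2}\Big(\exp(\lambda k)\frac{\Psi_{k+1}}{\Psi_1}\Big)^\kappa<\infty
$$
almost everywhere in $D$. The terms of this series are therefore bounded, and (4.1) gives (4.12). Countably many sets $D$ cover $\Omega_+$.

By Lemmas 4.1 and 4.2, the first iteration maps an open set of full measure in $\Omega_-$ diffeomorphically into $\Omega_+$. The conclusions therefore hold for almost every state in $\Omega_-$ as well.

For $\gamma=\gamma_*$ we have $\kappa=2d$ and $\lambda=\lambda_*$, which proves (4.13). $\square$

**Remark 4.1.** With the constants (4.2), the theorem gives
$$
\lambda_*=2\sqrt{\frac{\rho}{3d}}\quad\text{for tMWRK},\qquad\lambda_*\ge\sqrt{\frac{2}{3d}}\,\frac{\sigma_r(A)}{\sigma_1(A)}\quad\text{for tFDBK with }c=\|A\|_F^2 .
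$$
The first formula proves (1.2). For tMWRK we may also take $L=1$ and
$$
\mu=\min_{e\in V,\ \|e\|=1}\ \max_i\frac{|A_{i,:}e|^2}{\|A_{i,:}\|^2}\ \ge\rho .
$$
Unlike $\rho$, this constant does not change when rows are rescaled or repeated.

In general, (2.1) with $(\alpha_k,\beta_k)=(1,0)$ and our index sets lowers the squared error by $h_k^2\tau_k^2$. This gives the factor $1-\mu/L$. Thus (4.13) improves the order of this sharper momentum-free bound when $L/\mu$ is large compared with $d$.

**Remark 4.2.** Linear convergence does not require knowledge of $\mu$ or $r$, since every $\gamma>0$ is allowed. By (4.3),
$$
\lambda=\frac{2\lambda_*}{\gamma/\gamma_*+\gamma_*/\gamma}.
$$
An error in $\gamma$ by a constant factor costs only a constant factor in the rate.

The exceptional set can be moved from the initial vectors to the data. The method then involves no random choice at all.

**Corollary 4.1.** *Let $m\ge n$, and fix $c\ge0$ and any two distinct vectors $x^{(0)},x^{(1)}\in\mathbb K^n$. Use the constants (4.2) and $\gamma=\gamma_*$. Then (4.13) holds for almost every $(A,x_*)\in\mathbb K^{m\times n}\times\mathbb K^n$, with $b=Ax_*$.*

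*Proof.* Almost every $A$ has rank $n$ and no zero row, and we consider only such matrices. The iterates are Borel functions of $(A,e,y)$. By Theorem 4.1 and Fubini's theorem, the triples for which the conclusion fails form a null set.

This set is invariant under $(A,e,y)\mapsto(AQ^*,sQe,sQy)$ for $s>0$ and unitary $Q\in\mathbb K^{n\times n}$. These maps act transitively on the vectors $y\ne0$, so the sections at any two such vectors are invertible linear images of each other. Almost every section is null. Hence every section with $y\neq0$ is null. $\square$

We now give a bound with no unspecified constant. It applies to any initial guess, such as $\bar x=0$, after a single perturbation.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\gamma=\gamma_*$, $\bar x\in V\setminus\{x_*\}$, $\varepsilon,\delta\in(0,1)$ and $0<s\le\sqrt\delta/41$. Start Algorithm 1 from*
$$
x^{(j)}=\bar x+s\,\Psi(\bar x)^{1/2}\frac{A^*g_j}{\|A\|_F},\qquad j=0,1,
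$$
*where all real coordinates of $g_0,g_1\in\mathbb K^m$ are independent standard normal variables. With probability at least $1-\delta$, the estimate $\|x^{(k+1)}-x_*\|^2\le\varepsilon\|\bar x-x_*\|^2$ holds for all*
$$
k\ge\frac12\sqrt{\frac{3dL}{\mu}}\ \ln\frac{4}{\varepsilon s^2\mu^2\sqrt\rho}. \tag{4.14}
$$

*Proof.* By homogeneity, assume $\Psi(\bar x)=1$. The vectors $x^{(j)}-\bar x$ are independent centered Gaussian vectors in $V$. Each has covariance at least $s^2\rho I$ and mean squared norm at most $2s^2$. The passage from $(x^{(0)},x^{(1)})$ to the state $(e,y)$ preserves volume, so the initial state has density at most $(2\pi s^2\rho)^{-d}$.

Let $B$ be the event that $\|x^{(j)}-\bar x\|\le1/20$ for $j=0,1$. Markov's inequality gives $\mathbb P(B^c)\le1600s^2$. On $B$, since $L\le1$,
$$
0.95\le N(e)\le1.05,\qquad\|p-q\|=\frac{4\|y\|}{N(e)}\le\frac12,\qquad\chi\ge\frac12 .
$$
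The initial state then lies in the set $D$ of Lemma 4.3 with $a=3/4$. It also satisfies
$$
E=3\|q\|^2+3\langle q,p-q\rangle+\tfrac12\|p-q\|^2\le5/\mu .
$$
Since $\gamma^2=3/(d\mu)$, it follows that on $B$
$$
G\ge\tfrac12(1.05)^{-2d}\exp(-5d/3)\ge\tfrac12\exp(-2d).
$$
For $\gamma=\gamma_*$, the bound (4.10) gives
$$
M\le\frac12\sqrt{\frac d\mu}\Big(\frac{7.4}{d\mu}\Big)^d\le\frac12\Big(\frac{7.4}{\mu^2}\Big)^d .
$$
Apply Markov's inequality to (4.11) with $\kappa=2d$. Since $7.4\exp(2)/(2\pi)<9$, for every $\vartheta>0$ we obtain
$$
\mathbb P\big(B\cap\{\Psi_{k+1}>\vartheta\Psi_1\}\big)\le\frac{2\exp(2d)\,M}{(2\pi s^2\rho)^d}\Big(\frac{\exp(-\lambda_*k)}{\vartheta}\Big)^{2d}\le\Big(\frac{3\exp(-\lambda_*k)}{\vartheta s\mu\sqrt\rho}\Big)^{2d}.
$$

Take $\vartheta=3\varepsilon\mu/4$, and let $k_0$ be the least integer satisfying (4.14). For $k=k_0$ the last expression is at most $s^{2d}\le s^2$. Hence, outside an event of probability at most $1601s^2\le\delta$, both $B$ and $\Psi_{k_0+1}\le\vartheta\Psi_1$ hold.

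On $B$ we have $\Psi_1\le\frac43\Psi(\bar x)\le\frac43\|\bar x-x_*\|^2$. Since $\Psi_k$ decreases almost surely, for all $k\ge k_0$,
$$
\|x^{(k+1)}-x_*\|^2\le\frac{\Psi_{k_0+1}}{\mu}\le\frac{\vartheta\Psi_1}{\mu}\le\varepsilon\|\bar x-x_*\|^2.\qquad\square
$$

## 5. Examples

The following examples are analytic; we report no numerical experiments. The first shows a gain over the actual behavior of MWRK, and not only over its upper bound.

**Example 5.1.** For $0<\phi<\pi/4$, let
$$
A=\begin{pmatrix}\cos\phi&\sin\phi\\ \cos\phi&-\sin\phi\end{pmatrix},\qquad\text{so that }\rho=\sin^2\phi .
$$
MWRK alternates between the two rows. After its first step, it multiplies the squared error by exactly $\cos^22\phi=(1-2\rho)^2$ per step. For tMWRK, Theorem 4.1 gives an asymptotic factor of at most $\exp(-2\sqrt{\rho/6})$. At $\rho=10^{-8}$, a tenfold reduction of the squared error takes about $5.8\times10^7$ steps of MWRK. In the long run it takes at most $2.9\times10^4$ steps of tMWRK.

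The second example shows that the factor $\sqrt d$ in (4.14) cannot be replaced by a smaller power of $d$, whatever parameter rule is used.

**Example 5.2.** Let $A=I_n$ be real, $b=-(1,\dots,1)^T$, $\bar x=0$ and $c=0$. Then $\mu=\rho=1/n$ and $L=1$, so $\sqrt{dL/\mu}=n$. Start as in Theorem 4.2, with $s$ fixed. With probability tending to one as $n\to\infty$, we have $\|x^{(1)}\|\le1/20$, and $y^{(1)}$ has at least $n/3$ entries of each sign.

Run (2.1) for $k\le n/4$ steps, with arbitrary single rows and arbitrary real parameters. There is a scalar $\theta$ such that each coordinate $i$ that was never selected has error $1+x_i^{(1)}+\theta y_i^{(1)}$. At least $n/12$ of these coordinates satisfy $\theta y_i^{(1)}\ge0$. Hence
$$
\|x^{(k+1)}-x_*\|^2\ge0.95^2\,n/12>\|\bar x-x_*\|^2/14 .
$$
On this system, (4.14) is therefore optimal up to its logarithm.

## 6. Conclusions

With the deterministic parameters (3.3), the greedy heavy-ball recursion of Wu, Zuo and Wang needs $O(\sqrt{r/\rho})$ single-row steps per digit instead of $O(1/\rho)$. The cost of a step keeps the same order. With the blocks (3.5) and $c=\|A\|_F^2$, it needs $O(\sqrt r\,\sigma_1(A)/\sigma_r(A))$ steps per digit.

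The results assume exact arithmetic and exclude a null set of initial pairs. In particular, they cover small random perturbations of the start $x^{(0)}=x^{(1)}$ used in [1], but not that start itself. They make no claim for constant parameters or for the particular threshold (2.2). We do not know whether a rule of the same cost attains the accelerated rate from every initial pair.

## References

1. N.-C. Wu, Q. Zuo and Y. Wang, On the Polyak momentum variants of the greedy deterministic single and multiple row-action methods, arXiv:2212.06358.
2. S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A* 35 (1937).
3. S. F. McCormick, The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space, *Indiana Univ. Math. J.* 26 (1977).
4. K. Du and H. Gao, A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm, *Numer. Math. Theory Methods Appl.* 12 (2019).
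5. Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.* 40 (2018).
6. J.-Q. Chen and Z.-D. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, *Numer. Algorithms* 89 (2022).
7. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964).
8. N. Loizou and P. Richtárik, Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods, *Comput. Optim. Appl.* 77 (2020).
9. Y. Su, D. Han, Y. Zeng and J. Xie, On the convergence analysis of the greedy randomized Kaczmarz method, arXiv:2307.01988.
10. Y. Su, D. Han, Y. Zeng and J. Xie, On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467.
11. Y. Zeng, D. Han, Y. Su and J. Xie, On adaptive stochastic heavy ball momentum for solving linear systems, arXiv:2305.05482.
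12. L.-Z. Tan, M.-Y. Deng, J.-L. Qiu and X.-P. Guo, On the adaptive deterministic block coordinate descent methods with momentum for solving large linear least-squares problems, arXiv:2410.20108.
13. R. Bollapragada, T. Chen and R. Ward, On the fast convergence of minibatch heavy ball momentum, arXiv:2206.07553.
14. S. Garg and M. Dereziński, Perfect parallelization in mini-batch SGD with classical momentum acceleration, arXiv:2605.18609.
15. Y. T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, arXiv:1305.1922.
16. N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford, Leverage score sampling for faster accelerated regression and ERM, *Proc. Algorithmic Learning Theory* (2020).
17. H. Lu, R. M. Freund and V. Mirrokni, Accelerating greedy coordinate descent methods, arXiv:1806.02476.
18. E. Gryazina and B. Polyak, Random sampling: Billiard Walk algorithm, arXiv:1211.3932.
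19. H. van Beijeren, A simple deterministic and time reversal invariant thermostat, arXiv:1411.2983.
20. R. Klages, K. Rateitschak and G. Nicolis, Thermostatting by deterministic scattering, arXiv:chao-dyn/9812021.
21. D. Ruelle, Positivity of entropy production in nonequilibrium statistical mechanics, *J. Stat. Phys.* 85 (1996).
22. C. Jarzynski, Nonequilibrium equality for free energy differences, *Phys. Rev. Lett.* 78 (1997).
23. J. Lu and Y. Luo, Windowed thinning and query complexity for the bouncy particle and Zigzag samplers, arXiv:2607.28413.
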